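# Asymptotically Minimax Robust Tests with Unknown Radius: A Threshold at α = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotically minimax robust test between two $\alpha$-divergence neighborhoods depends on their radius, which is rarely known. This paper asks whether one test can attain the exact minimax error exponent at all radii simultaneously. For non-degenerate symmetric nominal pairs, such as a Gaussian shift, such a test exists if and only if $\alpha\le 1/2$. It therefore exists for Hellinger and reverse Kullback–Leibler (KL) neighborhoods, and also for Huber's contamination model, but not for KL or Pearson $\chi^2$ neighborhoods. For $\alpha>1/2$ there is an interval of radii no two of which are served by the same test. For $\alpha\le1/2$ and asymmetric nominals, every pair of radii with a positive exponent lies on a curve along which one test is minimax, and no open set of such pairs can be served. The positive results come with finite-sample bounds on general sample spaces.

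**Index Terms.** Hypothesis testing, robustness, least favorable distributions, error exponents, adaptation.

## I. Introduction

A robust test is designed for two uncertainty classes, usually neighborhoods of nominal distributions $F_0$ and $F_1$. The designer must choose a divergence and a radius. If the radius is too small, the guarantee is lost. If it is too large, information in the data is discarded.

Gül [1] derived the asymptotically minimax robust tests for $\alpha$-divergence neighborhoods of known radii. The robust likelihood ratio is a nonlinear function of the nominal one, and this function changes with the radii. It is shown here that the need to know the radius is decided by the choice of $\alpha$.

### A. Related Work

For known radii, the theory begins with Huber [2] and Huber and Strassen [3]. Tests between convex classes based on affinities go back to Le Cam [4], with explicit solutions for Hellinger balls in [5] and a convex programming treatment in [6]. KL neighborhoods were studied in [7], [8]. Recent finite-sample bounds and exponents for fixed classes are given in [9].

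Error exponents that vary over a composite hypothesis were considered by Hoeffding [10] and Birgé [11]. Feder and Merhav [12] asked which fraction of the oracle exponent a universal test can retain. These works supply general criteria, which still have to be evaluated for a given family. The cost of an unknown radius has been studied for estimation [13] and for confidence intervals [14].

Two recent results are closest to this paper. Modak, Balakrishnan and Suresh [15], modifying a test of Baraud [16], gave one statistic that separates two Hellinger balls of any common radius at which they are disjoint. They do not establish an optimal exponent. Vallinayagam, Pensia and Jog [17] showed that Huber's test can fail completely if the contamination level is slightly underestimated, and that a slight overestimate can be polynomially costly in sample size. Adaptation to the alternative in sequential tests, with a known radius, is treated in [18].

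### B. Motivation

1. A designer who knows only an upper bound on the radius would like the better exponent whenever the actual radius is smaller.
2. All $\alpha$-divergences agree to second order near the nominal distribution, and the design in [1] treats them alike. An operational reason to prefer some values of $\alpha$ is therefore of interest.

### C. Summary of the paper and its contributions

1. For $\alpha\le1/2$, including contamination, the achievable exponents satisfy an exchange property (Theorem III.3). This is the main technical result.
2. For these classes and symmetric nominals, one test has both error probabilities at most $8(1+nC(0))e^{-nC(\epsilon)}$ for every $n$ and every radius $\epsilon$. Here $C(\epsilon)$ is the minimax exponent for known $\epsilon$. For asymmetric nominals the same bound holds along curves of radii (Theorem IV.1).
3. Curves cannot be replaced by open sets. On finite alphabets and for finite $\alpha$, they are determined by a differential equation (Theorem IV.2).
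4. For every $\alpha>1/2$ and every non-degenerate symmetric pair, not even countably many tests cover all radii (Theorem IV.3).

### D. Outline of the paper

Section II defines minimax robustness at several radii. Section III reduces the problem to a pairwise condition and states the exchange property. Section IV contains the main theorems, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

### E. Notations

Distributions are written in upper case, and their densities with respect to a $\sigma$-finite measure $\mu$ on $\Omega$ in lower case. The KL divergence is $D(Q\|G)$. Throughout, $f_0,f_1>0$, and $l=f_1/f_0$ is not almost everywhere confined to two values. The nominal pair is *symmetric* if $f_1=f_0\circ T$ for a $\mu$-preserving involution $T$. The words even and odd refer to $T$.

## II. Asymptotic Minimax Robustness at Several Radii

For real $\alpha$, let $\mathscr G_j(\epsilon)=\{G:D_\alpha(G,F_j)\le\epsilon\}$, where
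$$
D_\alpha(G,F)=\frac{1-\int g^\alpha f^{1-\alpha}d\mu}{\alpha(1-\alpha)},\qquad D_1(G,F)=D(G\|F),\qquad D_0(G,F)=D(F\|G).
$$
The value $\alpha=-\infty$ denotes the contamination classes $\mathscr G_j(\epsilon)=\{G:g\ge(1-\epsilon)f_j\}$. All these classes are convex.

Under $\mathcal H_j$, the observations $Y_1,\dots,Y_n$ are i.i.d. with law $G_j\in\mathscr G_j(\epsilon_j)$. A test $\delta=(\delta_n)$, possibly randomized, has false alarm and miss probabilities $P_F$ and $P_M$, and exponents
$$
I_0(\delta,G_0)=\liminf_n-\tfrac1n\log P_F(\delta_n,G_0),\qquad I_1(\delta,G_1)=\liminf_n-\tfrac1n\log P_M(\delta_n,G_1).
$$
Let $A_u(G_0,G_1)=\int g_1^ug_0^{1-u}d\mu$ be the $u$-affinity of [1]. Put $\Psi_0=\Psi_1=0$ and, for $0<u<1$,
$$
\Psi_u(\epsilon_0,\epsilon_1)=-\log\sup_{G_j\in\mathscr G_j(\epsilon_j)}A_u(G_0,G_1).
$$
This function is concave in $u$ and lies between $0$ and $-\log A_u(F_0,F_1)$, so it is continuous on $[0,1]$. The minimax exponent for known radii is
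$$
C(\epsilon_0,\epsilon_1)=\max_u\Psi_u(\epsilon_0,\epsilon_1),
$$
see [1] or Proposition III.1. The abbreviation $C(\epsilon)=C(\epsilon,\epsilon)$ is used.

**Definition II.1.** A test is *minimax at* $(\epsilon_0,\epsilon_1)$ if $I_j(\delta,G_j)\ge C(\epsilon_0,\epsilon_1)$ for all $G_j\in\mathscr G_j(\epsilon_j)$ and $j=0,1$.

All converse statements rest on a classical change of measure [10], [19].

**Lemma II.1.** For any $\delta,G_0,G_1,Q$, either $I_0(\delta,G_0)\le D(Q\|G_0)$ or $I_1(\delta,G_1)\le D(Q\|G_1)$.

*Proof.* Assume that both $d_j=D(Q\|G_j)$ are finite, and let $\eta>0$. By the law of large numbers, the event that $\prod_m g_j(Y_m)\ge e^{-n(d_j+\eta)}\prod_m q(Y_m)$ for both $j$ has $Q^n$-probability tending to one. Hence $e^{n(d_0+\eta)}P_F+e^{n(d_1+\eta)}P_M\ge1-o(1)$. ∎

## III. Derivation of Minimax Conditions and Problem Formulation

### A. Compatible Requirements

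A *requirement* $a=(\epsilon_0,E_0)$ asks for $I_0\ge E_0\ge0$ on $\mathscr G_0(\epsilon_0)$. A requirement $b=(\epsilon_1,E_1)$ asks the same of $I_1$ on $\mathscr G_1(\epsilon_1)$. They are *compatible*, written $a\sim b$, if
$$
(1-u)E_0+uE_1\le\Psi_u(\epsilon_0,\epsilon_1)\quad\text{for some }u\in[0,1]. \tag{1}
$$
They are *strictly compatible* if (1) holds strictly, which forces $0<u<1$. The following duality is standard in substance [4], [6], [19]. It is proved in Appendix A.

**Proposition III.1.**

1. If $a\not\sim b$, there are $G_j\in\mathscr G_j(\epsilon_j)$ and $Q$ with $D(Q\|G_j)<E_j$ for both $j$. Hence no test meets both requirements.
2. The requirements are strictly compatible if and only if there are $u\in(0,1)$ and a function $X$ with finitely many values such that
$$
\sup_{G\in\mathscr G_0(\epsilon_0)}\mathbb E_Ge^{uX}<e^{-E_0},\qquad \sup_{G\in\mathscr G_1(\epsilon_1)}\mathbb E_Ge^{-(1-u)X}<e^{-E_1}. \tag{2}
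$$

### B. Rényi Radii

Let $-\infty\le\alpha\le1/2$ and $\gamma=1-\alpha$. Let $R(F\|G)=\frac1{\gamma-1}\log\int f^\gamma g^{1-\gamma}d\mu$ be the Rényi divergence, with the usual limits at $\gamma=1,\infty$. The classes are then the balls
$$
\mathscr B_j(r)=\{G:R(F_j\|G)\le r\}.
$$
Here $\epsilon=(1-e^{-\alpha r})/(\alpha(1-\alpha))$, with $\epsilon=r$ for $\alpha=0$ and $\epsilon=1-e^{-r}$ for $\alpha=-\infty$. Any larger $\epsilon$ gives the class of all distributions and $C=0$. For $\alpha\le1/2$, radii are henceforth measured by $\mathbf r=(r_0,r_1)$.

By [20], $R$ is convex in $G$, is nondecreasing in $\gamma$, and satisfies the data processing inequality. Since $\gamma\ge1/2$, also $\|f-g\|_1^2\le4R(F\|G)$.

**Proposition III.2.** Let $\alpha\le1/2$. Compatibility is preserved under limits of requirements. The function $C(\mathbf r)$ is continuous, tends to $0$ as $\max_jr_j\to\infty$, and is strictly decreasing in each radius where it is positive.

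*Proof.* Hölder's inequality gives
$$
|A_u(G_0,G_1)-A_u(G_0',G_1')|\le\|g_0-g_0'\|_1^{1-u}+\|g_1-g_1'\|_1^u. \tag{3}
$$
If $r<r'$ and $G\in\mathscr B_j(r')$, then $(1-r/r')F_j+(r/r')G$ lies in $\mathscr B_j(r)$, within $L^1$-distance $2\sqrt{r'-r}$ of $G$. Thus $\Psi_u$ is continuous in $\mathbf r$. Concavity in $u$ and the bounds in Section II make it jointly continuous in $(u,\mathbf r)$. This proves the first assertion and the continuity of $C$.

Since $e^{-r}F_j+(1-e^{-r})F_{1-j}\in\mathscr B_j(r)$, one has $C\le-\log(1-e^{-\max_jr_j})$. Finally, $-\log A_u$ is jointly convex, so $\Psi_u$ and $C$ are convex in $\mathbf r$. A convex function that decreases to zero does so strictly while it is positive. ∎

### C. Exchange Condition

**Theorem III.3.** Let $-\infty\le\alpha\le1/2$. Consider $a=(r_0,E_0)$, $a'=(r_0',E_0')$, $b=(r_1,E_1)$ and $b'=(r_1',E_1')$, with $r_0\le r_0'$ and $r_1\le r_1'$. Then
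$$
a\sim b\ \text{ and }\ a'\sim b'\quad\Longrightarrow\quad a\sim b'\ \text{ or }\ a'\sim b .
$$

The proof is in Appendix B. Its last step is a single-crossing argument of the kind used in matching theory [21]. The work lies in establishing the single-crossing property, which is where $\alpha\le1/2$ enters.

### D. Problem Statement

Put $a(\mathbf r)=(r_0,C(\mathbf r))$ and $b(\mathbf r)=(r_1,C(\mathbf r))$. A set $S$ of radius pairs is *admissible* if $a(\mathbf r)\sim b(\mathbf r')$ for all $\mathbf r,\mathbf r'\in S$. Singletons are admissible. By Proposition III.1, the set on which a given test is minimax is admissible. The problem is to find large admissible sets and tests that serve them.

One obstruction is immediate. If $r_0<r_0'$, $r_1=r_1'$ and $C(\mathbf r')>0$, then
$$
a(\mathbf r')\not\sim b(\mathbf r). \tag{4}
$$
Indeed, (1) would read $(1-u)C(\mathbf r')+uC(\mathbf r)\le\Psi_u(\mathbf r')\le C(\mathbf r')$. As $C(\mathbf r)>C(\mathbf r')$, this forces $u=0$ and then $C(\mathbf r')\le0$. The same holds with the hypotheses interchanged.

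## IV. Derivation of Radius-Free Minimax Robust Tests

### A. Neighborhoods with α ≤ 1/2

A *monotone curve* is a map $s\mapsto\mathbf r(s)$ on an interval, with nondecreasing coordinates and $r_0(s)+r_1(s)=s$. Its coordinates are 1-Lipschitz.

**Theorem IV.1.** Let $-\infty\le\alpha\le1/2$ and $C(\mathbf r^*)>0$. There is a monotone curve, defined on some $[s_0,\infty)$, that starts on a coordinate axis and passes through $\mathbf r^*$, together with a test $\hat\delta$, such that
$$
\max\Big\{\sup_{G_0\in\mathscr B_0(r_0)}P_F(\hat\delta_n,G_0),\ \sup_{G_1\in\mathscr B_1(r_1)}P_M(\hat\delta_n,G_1)\Big\}\le8\big(1+nC(0)\big)e^{-nC(\mathbf r)} \tag{5}
$$
for every $n$ and every $\mathbf r$ on the curve. If the nominal pair is symmetric, one test satisfies (5) on the whole diagonal $r_0=r_1$.

*Proof.* **The diagonal.** For symmetric nominals, $\Psi_u(r,r')=\Psi_{1-u}(r',r)$. For two diagonal points, the statements $a(\mathbf r)\sim b(\mathbf r')$ and $a(\mathbf r')\sim b(\mathbf r)$ are therefore equivalent. One of them holds by Theorem III.3, so the diagonal is admissible.

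**General nominals.** Fix $h>0$. Let $S\ni\mathbf r^*$ be a finite admissible set that is totally ordered coordinatewise, with largest point $\mathbf t$. On the segment from $\mathbf t+(h,0)$ to $\mathbf t+(0,h)$, consider the closed sets
$$
U=\{\mathbf r:a(\mathbf s)\sim b(\mathbf r)\ \ \forall\mathbf s\in S\},\qquad W=\{\mathbf r:a(\mathbf r)\sim b(\mathbf s)\ \ \forall\mathbf s\in S\}.
$$
For any $\mathbf s,\mathbf s'\in S$, Theorem III.3 applied to $a(\mathbf s)\sim b(\mathbf s')$ and $a(\mathbf r)\sim b(\mathbf r)$ gives $a(\mathbf s)\sim b(\mathbf r)$ or $a(\mathbf r)\sim b(\mathbf s')$. Hence $U\cup W$ is the whole segment.

The endpoint $\mathbf t+(h,0)$ lies in $U$, because its requirement $b$ is weaker than $b(\mathbf t)$. Likewise $\mathbf t+(0,h)\in W$. By connectedness $U\cap W$ contains a point, which can be added to $S$.

The set can also be extended downward. Let $\mathbf t$ now be its smallest point, with both coordinates at least $h$. Then $U$ and $W$ cover the segment from $\mathbf t-(h,0)$ to $\mathbf t-(0,h)$, for the same reason. By (4), the first endpoint is not in $U$ and the second is not in $W$. So again $U\cap W\ne\emptyset$.

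Start from $\{\mathbf r^*\}$, extend upward indefinitely, and extend downward until a coordinate is below $h$. Linear interpolation gives a monotone curve. By the Arzelà–Ascoli theorem these curves converge along a sequence $h\to0$. The limit starts on an axis, contains $\mathbf r^*$, and is admissible by Proposition III.2.

**The test.** Along the admissible curve, $C$ decreases continuously to $0$. Let $N=\lfloor nC(\mathbf r(s_0))\rfloor$, and choose $\mathbf r^i$ on the curve with $C(\mathbf r^i)=i/n$ for $1\le i\le N$. The requirements $(r_0^i,(i-1)/n)$ and $(r_1^k,(k-1)/n)$ are strictly compatible. Let $X_{ik}$ satisfy (2) for them, and put $S_{ik}=\sum_{m=1}^nX_{ik}(Y_m)$. Combining pairwise tests as in [6], define
$$
\hat\delta_n=1\iff\min_i\max_kS_{ik}\ge0. \tag{6}
$$

Let $\mathbf r$ lie on the curve and $i=\lfloor nC(\mathbf r)\rfloor$. If $i=0$, then (5) holds for any test. Otherwise $\mathscr B_j(r_j)\subseteq\mathscr B_j(r_j^i)$. A false alarm implies $S_{ik}\ge0$ for some $k$, and a miss implies $S_{ki}<0$ for some $k$. By (2), Markov's inequality and the union bound, each error has probability at most $Ne^{1-i}\le Ne^{2-nC(\mathbf r)}$. ∎

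*Remark IV.1.* Since only (2) is used, (5) remains valid for dependent observations whose conditional laws given the past lie in the class.

**Theorem IV.2.** Let $-\infty\le\alpha\le1/2$.

1. No test is minimax at two points of $\{C>0\}$ that differ in exactly one coordinate.
2. Let $\Omega$ and $\alpha$ be finite. On $\mathcal O=\{r_0>0,\ r_1>0,\ C>0\}$, the exponent $C$ and the maximizer $\hat u$ of $\Psi_u$ are smooth. If one test is minimax along a monotone curve in $\mathcal O$, then this curve is the unique solution, through any of its points, of
$$
\hat u\,\frac{\partial C}{\partial r_0}\,dr_0=(1-\hat u)\,\frac{\partial C}{\partial r_1}\,dr_1. \tag{7}
$$

Part 1 follows from (4), and Part 2 is proved in Appendix C. Equation (7) keeps its form when written in terms of $\epsilon_0$ and $\epsilon_1$.

### B. Neighborhoods with α > 1/2

A symmetric pair is *non-degenerate* if $|\log l|$ is not almost everywhere confined to a set of the form $\{0,c\}$. This excludes only the binary symmetric channel with erasures.

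**Theorem IV.3.** Let $1/2<\alpha<\infty$, and let the nominal pair be symmetric and non-degenerate. There are an interval $\mathcal E$ of positive length and a constant $c>0$ with the following property. For distinct $\epsilon,\epsilon'\in\mathcal E$, there are $G_0\in\mathscr G_0(\epsilon)$ and $G_1\in\mathscr G_1(\epsilon')$ such that every test satisfies
$$
I_0(\delta,G_0)\le C(\epsilon)-c(\epsilon-\epsilon')^2\quad\text{or}\quad I_1(\delta,G_1)\le C(\epsilon')-c(\epsilon-\epsilon')^2 .
$$

The proof finds a radius at which the normalized geometric mean of the least favorable densities is stationary, while their log-likelihood ratio still changes shape.

*Proof.* **Least favorable distributions.** The parametric form of [1] is used, and its optimality is verified directly. Put $\beta=\alpha-1$ and $L(t)=\beta^{-1}\log(1+\beta t)$, with $L(t)=t$ for $\beta=0$. Let $\kappa$ be close to $\kappa_*=1/\alpha$. Since $\alpha>1/2$, one has $1+\beta\kappa>0$.

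Define $v=v_\kappa(y)$ by
$$
\log l=2v+L(\kappa e^v)-L(\kappa e^{-v}). \tag{8}
$$
The right side is an odd increasing bijection from the interval $\{v:1+\beta\kappa e^{|v|}>0\}$ onto $\mathbb R$. Hence $v_\kappa$ is well defined and odd. Set
$$
\tilde g_0=f_0e^{L(\kappa e^v)},\qquad \tilde g_1=f_1e^{L(\kappa e^{-v})}=e^{2v}\tilde g_0 .
$$
Considering $v\le0$ and $v\ge0$ separately shows that both functions are at most $e^{L(\kappa)}(f_0+f_1)$. By symmetry they have the same integral $Z$. Let
$$
g_{j,\kappa}=\tilde g_j/Z,\qquad \rho=\int\sqrt{g_{0,\kappa}g_{1,\kappa}}\,d\mu,\qquad q_\kappa=\sqrt{g_{0,\kappa}g_{1,\kappa}}\big/\rho .
$$
The density $q_\kappa$ is even, and $e^{|v|}$ is $Q_\kappa$-integrable. The common radius $\epsilon(\kappa)=D_\alpha(G_{j,\kappa},F_j)$ is
$$
\epsilon(\kappa)=\frac{Z^{-\beta}(1+\beta\kappa\rho)-1}{\alpha\beta},\qquad\text{or }\ \kappa\rho-\log Z\ \text{ if }\beta=0. \tag{9}
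$$

The generator of $D_\alpha$ has derivative $(t^\beta-1)/\beta$, or $\log t$ if $\beta=0$. At $t=g_{0,\kappa}/f_0$ this equals $\kappa Z^{-\beta}e^v$ plus a constant. The tangent inequality therefore gives $\mathbb E_Ge^v\le\rho$ on $\mathscr G_0(\epsilon(\kappa))$. Likewise $\mathbb E_Ge^{-v}\le\rho$ on $\mathscr G_1(\epsilon(\kappa))$. By the Cauchy–Schwarz inequality, $\Psi_{1/2}=-\log\rho$. Symmetry and concavity in $u$ then give
$$
C_\kappa:=C(\epsilon(\kappa))=-\log\rho .
$$

**The stationary point.** Let $P=(1+\beta\kappa e^v)(1+\beta\kappa e^{-v})=(\cosh v+\beta\kappa)^2-\sinh^2v$ and
$$
M=P+\kappa(\cosh v+\beta\kappa)=1+\alpha\beta\kappa^2+(2\alpha-1)\kappa\cosh v .
$$
The right side of (8) has partial derivatives $2M/P$ in $v$ and $2\sinh v/P$ in $\kappa$. Thus $\partial_\kappa v=-\sinh v/M$, and
$$
\partial_\kappa\log\sqrt{\tilde g_0\tilde g_1}=\frac{\cosh v+\beta\kappa}{P}-\frac{\kappa\sinh^2v}{PM}=\frac{\cosh v+\alpha\kappa}{M}.
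$$
Put $c_\alpha=\alpha/(2\alpha-1)$ and $v_*=v_{\kappa_*}$. As $\kappa\to\kappa_*$, the ratio $M/(1+\cosh v)$ tends to $1/c_\alpha$ uniformly in $v$. The two derivatives are therefore bounded, and they converge uniformly on $\Omega$ to $\psi=-c_\alpha\tanh(v_*/2)$ and to the constant $c_\alpha$, respectively.

By (9), $\epsilon(\kappa)$ is Lipschitz near $\kappa_*$. Moreover, let $h=\kappa'-\kappa\ne0$. The constant $c_\alpha$ disappears on normalization, so uniformly on $\Omega$, as $\kappa,\kappa'\to\kappa_*$,
$$
q_{\kappa'}/q_\kappa=1+o(h),\qquad (v_{\kappa'}-v_\kappa)/h\to\psi. \tag{10}
$$

**A distribution close to both classes.** The function $\tanh(t/2)/t$ is strictly decreasing for $t>0$. By non-degeneracy, the odd functions $v_*$ and $\psi$ are thus linearly independent. Hence there are bounded odd functions $\xi_1,\xi_2$ whose $Q_{\kappa_*}$-inner products with $v_*$ and $\psi$ form the identity matrix.

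By (10), the matrix of their $Q_\kappa$-inner products with $v_\kappa$ and $(v_{\kappa'}-v_\kappa)/h$ is close to the identity. Solving with right side $(-h,2)$ gives an odd $\xi$ such that
$$
\mathbb E_{Q_\kappa}[\xi v_\kappa]=-h,\qquad \mathbb E_{Q_\kappa}[\xi v_{\kappa'}]=h,\qquad|\xi|\le K,
$$
where $K$ does not depend on $\kappa,\kappa'$.

Let $\eta=1/(8K^2)$ and $q=(1+\eta h\xi)q_\kappa$. On a small enough interval around $\kappa_*$, this is a density, and by (10) both $|q/q_\kappa-1|$ and $|q/q_{\kappa'}-1|$ are at most $2\eta K|h|$. Bounding KL by $\chi^2$ shows that $D(Q\|Q_\kappa)$ and $D(Q\|Q_{\kappa'})$ are at most $\eta h^2/2$. Odd functions have $Q_\kappa$-mean zero, so $\mathbb E_Qv_\kappa=-\eta h^2$ and $\mathbb E_Qv_{\kappa'}=\eta h^2$. Consequently,
$$
\begin{aligned}
D(Q\|G_{0,\kappa})&=C_\kappa+D(Q\|Q_\kappa)+\mathbb E_Qv_\kappa\le C_\kappa-\eta h^2/2,\\
D(Q\|G_{1,\kappa'})&=C_{\kappa'}+D(Q\|Q_{\kappa'})-\mathbb E_Qv_{\kappa'}\le C_{\kappa'}-\eta h^2/2 .
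\end{aligned}
$$

If $\epsilon(\kappa)=\epsilon(\kappa')$, these bounds and Lemma II.1 would contradict the exponent $C_\kappa$ attained by the test $\sum_mv_\kappa(Y_m)\ge0$. So $\epsilon(\cdot)$ is injective, and its image is an interval $\mathcal E$ of positive length. Lemma II.1 and the Lipschitz property of $\epsilon(\cdot)$ finish the proof. ∎

**Corollary IV.4.** For a non-degenerate symmetric pair, a test that is minimax at $(\epsilon,\epsilon)$ for every $\epsilon$ exists if and only if $\alpha\le1/2$. For $\alpha>1/2$, no countable family of tests contains a minimax test for each $\epsilon$.

## V. Examples

Consider $F_0=\mathcal N(-1,1)$ and $F_1=\mathcal N(1,1)$, the pair $d_1$ of [1]. It is symmetric and non-degenerate, with $\log l(y)=2y$.

For $\alpha=1/2$, put $\cos\theta=e^{-1/2}$ and $\cos\varphi=1-\epsilon/4$. The least favorable distributions lie on the Hellinger geodesic [5]. For $2\varphi<\theta$, that is, for $\epsilon$ below approximately $0.415$,
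$$
C(\epsilon)=-\log\cos(\theta-2\varphi),\qquad \tanh\frac{\log\hat l(y)}4=\frac{\tan(\theta/2-\varphi)}{\tan(\theta/2)}\tanh\frac y2 .
$$
The robust likelihood ratio $\hat l$ has a different shape at each radius. The single test (6) nevertheless attains $C(0)=0.5$, $C(0.1)\approx0.115$, and every other value of $C(\epsilon)$.

For contamination classes around the same pair, (6) matches the exponent of Huber's clipped test at every contamination level.

For KL neighborhoods no such test exists. The interval $\mathcal E$ surrounds the radius at which $\log\hat l=2v$ with $v+\sinh v=y$.

## VI. Conclusion

For non-degenerate symmetric nominals, knowing the radius brings no gain in error exponent exactly when $\alpha\le1/2$. For asymmetric nominals and $\alpha\le1/2$, one of the two degrees of freedom in the radii can be left unknown without loss, but not both. Three questions are not settled here: asymmetric nominals with $\alpha>1/2$, the symmetrized $\alpha$-divergences other than the Hellinger case, and the best prefactor in (5).

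## Appendix A: Proof of Proposition III.1

Sion's theorem [22] is used in the following form. On a product of convex sets, one of them compact, infimum and supremum can be interchanged if the function is convex and lower semicontinuous in the minimizing variable, and concave and upper semicontinuous in the maximizing variable.

**Part 1.** Consider the pairs in the two classes that have positive densities. They form a convex set, which is $L^1$-dense because one can mix with the nominals. On this set,
$$
\phi(u)=-\log A_u(G_0,G_1)-(1-u)E_0-uE_1
$$
is concave and continuous in $u\in[0,1]$. It is convex in the pair, and continuous by (3). If $a\not\sim b$, Sion's theorem gives a pair with $\max_u\phi<0$.

Let $u$ be a maximizer and $q=g_1^ug_0^{1-u}/A_u$. Direct calculation gives
$$
D(Q\|G_0)-E_0=\phi-u\phi',\qquad D(Q\|G_1)-E_1=\phi+(1-u)\phi',
$$
with one-sided derivatives at the endpoints. At a maximizer, $u\phi'\ge0\ge(1-u)\phi'$. Both differences are thus negative, and Lemma II.1 applies.

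**Part 2.** Hölder's inequality shows that (2) implies strict compatibility. Conversely, let (1) hold strictly, and assume without loss of generality that $\mu$ is finite. Put
$$
H(X,G_0,G_1)=(1-u)\mathbb E_{G_0}e^{uX}+u\,\mathbb E_{G_1}e^{-(1-u)X}.
$$
Taking $X$ to be $\log(g_1/g_0)$ clipped to $[-B,B]$ gives $H\le A_u+e^{-uB}+e^{-(1-u)B}$.

The set $\{|X|\le B\}$ is weakly compact in $L^2(\mu)$. On it, $H$ is convex and norm continuous in $X$, hence weakly lower semicontinuous. It is affine and $L^1$-continuous in the pair. For large $B$, Sion's theorem gives one $X$ for which the two suprema $m_0,m_1$ in (2) satisfy
$$
m_0^{1-u}m_1^u\le(1-u)m_0+um_1<e^{-(1-u)E_0-uE_1}.
$$
Adding a constant to $X$ leaves the left side unchanged, and a suitable constant gives (2). The inequalities are strict, so $X$ can be replaced by a uniform approximation with finitely many values. ∎

## Appendix B: Proof of Theorem III.3

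**Step 1: Reduction to a finite alphabet.** A requirement with exponent zero is compatible with every other, so assume that all exponents are positive. Lower them slightly, and then raise the radii slightly. By Proposition III.2, it suffices to treat $0<r_j<r_j'$ with both given pairs strictly compatible.

Take functions satisfying (2) for the two pairs, and a finite partition of $\Omega$ into cells of positive measure on which both are constant. Refine it so that the ratio of the nominal cell probabilities takes at least three values.

The image of $\mathscr B_j(r)$ under this quantization is exactly the ball of radius $r$ around the quantized $F_j$. One inclusion is data processing. The other follows by spreading the mass of each cell proportionally to $f_j$. By (2), both pairs remain strictly compatible after quantization. Quantization can only increase $A_u$, so compatibility in the quantized problem implies compatibility in the original one. Thus $\Omega$ may be assumed finite.

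On a finite alphabet, the balls of order $\gamma$ are compact and decrease to the ball of order $\infty$ as $\gamma\to\infty$. Strict compatibility at order $\infty$ therefore holds at all large finite orders, and compatibility at a finite order implies it at order $\infty$. So $\alpha$ may be assumed finite as well.

**Step 2: The KKT system.** For positive arguments, define
$$
J(r_0,E_0,r_1)=\min\{D(Q\|G_1):\ D(Q\|G_0)\le E_0,\ G_j\in\mathscr B_j(r_j)\}.
$$
This is a convex program, so $J$ is finite, convex, continuous and nonincreasing. Proposition III.1 and the inequality $(1-u)D(Q\|G_0)+uD(Q\|G_1)\ge-\log A_u$ give, for $E_1>0$,
$$
a\sim b\iff J(r_0,E_0,r_1)\ge E_1. \tag{11}
$$
The same inequality shows that strict compatibility implies $J>E_1$.

Suppose $J>0$. Slater's condition holds at $Q=G_0=F_0$, $G_1=F_1$. Dropping any one of the three constraints makes the minimum zero, so all multipliers are positive and all constraints are active. After scaling, an optimal triple minimizes
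$$
(1-u)\big[D(Q\|G_0)+\lambda_0R(F_0\|G_0)\big]+u\big[D(Q\|G_1)+\lambda_1R(F_1\|G_1)\big]
$$
with $0<u<1$ and $\lambda_j>0$.

If $g_j$ had a zero, then $R(F_j\|G_j)$ would be infinite when $\alpha\le0$. When $\alpha>0$, it would have derivative $-\infty$ toward the uniform triple, while the derivatives of the other terms are bounded above by convexity. Hence $g_j>0$. With $w_j=f_j^\gamma g_j^\alpha/\sum f_j^\gamma g_j^\alpha$ and $E_1=J$, the Karush–Kuhn–Tucker conditions are
$$
(1+\lambda_j)g_j=q+\lambda_jw_j,\quad q\propto g_0^{1-u}g_1^u,\quad R(F_j\|G_j)=r_j,\quad D(Q\|G_j)=E_j. \tag{12}
$$
Conversely, by convexity, every solution of (12) is optimal and has $E_1=J$. The system is unchanged when the hypotheses are interchanged and $u$ is replaced by $1-u$.

Put $y_j=\log(q/g_j)$ and $X=\log(g_1/g_0)$. Up to additive constants, $y_0=uX$ and $y_1=-(1-u)X$. By (12), each $f_j/g_j$ is a function of $X$, and hence so is $l$. Therefore $X$ takes at least three values.

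**Step 3: Linearization of one side.** Omit the index $j$, and define
$$
p=q+\gamma\lambda w=(1+\lambda)g-\alpha\lambda w,\qquad \zeta=\frac{w-g}{p},\qquad V=\sum p\zeta^2 .
$$
With $k=\gamma(1+\lambda)$, the first equation of (12) gives
$$
\zeta=\frac{1-e^y}{\lambda(k+\alpha e^y)},\qquad \frac{d^2\zeta}{dy^2}=-\frac{(1+\gamma\lambda)\,e^y\,(k-\alpha e^y)}{\lambda(k+\alpha e^y)^3}.
$$
It also gives $e^y<1+\lambda$. The condition $\alpha\le1/2$ is equivalent to $|\alpha|\le\gamma$, so $k\pm\alpha e^y>0$ on this range. Hence **each $\zeta_j$ is a strictly concave function of $X$**. In particular, $V_j>0$.

Let dots denote a solution of the linearization of (12), and put $d=\dot g/g$. Then $\sum gd=\sum\dot q=0$, $\dot r=-\sum wd$, and $\dot w=\alpha w(d+\dot r)$. The first equation of (12) becomes
$$
pd=\dot q+(w-g)\dot\lambda+\alpha\lambda w\dot r .
$$
Since $(1+\gamma\lambda)w=p+(1+\lambda)(w-g)$, this can be written as
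$$
d=\frac{\dot q}{p}-\sigma\zeta+\frac{\alpha\lambda\dot r}{1+\gamma\lambda},\qquad \sigma=-\dot\lambda-\frac{\alpha\lambda(1+\lambda)}{1+\gamma\lambda}\dot r. \tag{13}
$$
Multiplying by $w-g$ and summing gives the first identity below. The second is $\dot y=\dot q/q-d$, and the third uses $\sum qd=\lambda\dot r$:
$$
V\sigma=\sum\zeta\dot q+\dot r,\qquad \dot y=\Big(\frac1q-\frac1p\Big)\dot q+\sigma\zeta+\text{const},\qquad \dot E=\sum y\dot q-\lambda\dot r. \tag{14}
$$
As $(1-u)y_0+uy_1$ is constant on $\Omega$, the third identity yields
$$
(1-u)(\dot E_0+\lambda_0\dot r_0)+u(\dot E_1+\lambda_1\dot r_1)=0. \tag{15}
$$

**Step 4: Monotonicity of the multiplier.** Let $\dot r_0=\dot E_0=0$. By (14), $\sum X\dot q=0$. Put $\tau=((1-u)\sigma_0,\,u\sigma_1)^{\mathsf T}$ and
$$
\Delta=\frac1q-\frac{1-u}{p_0}-\frac u{p_1},
$$
which is positive because $p_j>q$. Linearizing the second relation of (12) gives
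$$
\Delta\dot q+\tau_0\zeta_0+\tau_1\zeta_1=\dot uX+\text{const}. \tag{16}
$$

Use the inner product $\langle x,z\rangle=\sum xz/\Delta$, and let $\Pi$ be the projection onto the orthogonal complement of $\{1,X\}$. The vector $\Delta\dot q$ lies in this complement, so $\Delta\dot q=-\tau_0\Pi\zeta_0-\tau_1\Pi\zeta_1$. With $\Gamma_{ij}=\langle\Pi\zeta_i,\Pi\zeta_j\rangle$, the first identity in (14) becomes
$$
\Sigma\tau=\begin{pmatrix}0\\ \dot r_1\end{pmatrix},\qquad \Sigma=\Gamma+\operatorname{diag}\Big(\frac{V_0}{1-u},\frac{V_1}u\Big). \tag{17}
$$
The matrix $\Sigma$ is positive definite.

If also $\dot r_1=0$, then $\tau=0$ and $\dot q=0$, and (13), (15) and (16) show that all other variations vanish. For given $(r_0,E_0,r_1)$, system (12) has $3|\Omega|+1$ equations in as many unknowns, namely $q,g_0,g_1,\lambda_0,\lambda_1,u,E_1$. Its Jacobian is therefore invertible. The optimal solutions and multipliers of a convex program form a convex set, and here each of its points is isolated. Thus the solution is unique, and it is smooth on $\{J>0\}$ by the implicit function theorem. Equations (15), (13) and (17) give
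$$
\frac{\partial J}{\partial r_1}=-\lambda_1,\qquad \frac{\partial\lambda_0}{\partial r_1}=\frac{\Gamma_{01}}{(1-u)\det\Sigma}. \tag{18}
$$

To find the sign of $\Gamma_{01}$, apply the Schur complement and Cauchy–Binet formulas to the matrix of inner products between $(1,X,\zeta_0)$ and $(1,X,\zeta_1)$:
$$
\Gamma_{01}\det\operatorname{Gram}(1,X)=\sum_{B\subseteq\Omega,\ |B|=3}\frac{\det(1,X,\zeta_0)|_B\ \det(1,X,\zeta_1)|_B}{\prod_{\omega\in B}\Delta(\omega)} .
$$
A term vanishes if two values of $X$ on $B$ coincide. Otherwise, each determinant is the same Vandermonde determinant times a second divided difference. Both divided differences are negative by Step 3, so the term is positive. Since $X$ takes at least three values, $\Gamma_{01}>0$.

Hence, on $\{J>0\}$, the multiplier $\lambda_0$ is strictly increasing in $r_1$ for fixed $(r_0,E_0)$. With the hypotheses interchanged, $\lambda_1$ is strictly increasing in $r_0$ for fixed $(r_1,E_1)$.

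**Step 5: Single crossing.** Let $J_a(t)=J(r_0,E_0,t)$ and $J_{a'}(t)=J(r_0',E_0',t)$. Suppose that $a\not\sim b'$ and $a'\not\sim b$. By (11),
$$
J_a(r_1)>E_1>J_{a'}(r_1),\qquad J_a(r_1')<E_1'<J_{a'}(r_1').
$$
Let $t$ be the first zero of $J_a-J_{a'}$ in $(r_1,r_1')$. The common value $E$ at $t$ satisfies $E\ge J_{a'}(r_1')>0$. Let $\lambda_1$ and $\lambda_1'$ belong to the solutions of (12) at $(r_0,E_0,t,E)$ and $(r_0',E_0',t,E)$. The derivative of $J_a-J_{a'}$ at its first zero is nonpositive, so (18) gives $\lambda_1'\le\lambda_1$.

Both solutions also solve the interchanged program, in which $(t,E)$ is fixed under $\mathcal H_1$ and $D(Q\|G_0)$ is minimized. Its value is nonincreasing in the radius under $\mathcal H_0$ and equals $E_0'>0$ at $r_0'$. It is therefore positive on $[r_0,r_0']$, and Step 4 gives $\lambda_1<\lambda_1'$. This is a contradiction. ∎

## Appendix C: Proof of Theorem IV.2, Part 2

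By (11) and continuity, $C$ solves $J(r_0,C,r_1)=C$ on $\mathcal O$. By (15), $\partial J/\partial E_0=-(1-u)/u<0$. Hence $C$ and the corresponding solution of (12) are smooth, and
$$
\partial C/\partial r_0=-(1-u)\lambda_0,\qquad \partial C/\partial r_1=-u\lambda_1. \tag{19}
$$
The solution minimizes the Lagrangian, so $\Psi_u=C$. For $u'\in(0,1)$ with $u'\ne u$, the density $q$ is not proportional to $g_0^{1-u'}g_1^{u'}$, so
$$
\Psi_{u'}\le-\log A_{u'}(G_0,G_1)<(1-u')D(Q\|G_0)+u'D(Q\|G_1)=C .
$$
Thus $u=\hat u$.

Suppose that one test is minimax along a monotone curve in $\mathcal O$. The curve is admissible, so by (11) the function
$$
s'\mapsto J\big(r_0(s),C(\mathbf r(s)),r_1(s')\big)-C(\mathbf r(s'))
$$
is nonnegative and vanishes at $s'=s$. Wherever the Lipschitz curve is differentiable, (18) gives $dC/ds=-\lambda_1\dot r_1$. With (19), this is $\lambda_0\dot r_0=\lambda_1\dot r_1$, which is (7). Since $\dot r_0+\dot r_1=1$, the curve solves $\dot r_0=\lambda_1/(\lambda_0+\lambda_1)$ almost everywhere. The right side is smooth, so the solution through any point is unique. ∎
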